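# A Tail-Index Barrier in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stochastic gradient descent (DE-SGD) can have a heavy-tailed stationary law even for linear regression with Gaussian data, and earlier work indicates that large networks and large stepsizes make the tails heavier. We determine how far this effect can go on networks of large degree. We attach a *local index* $\alpha_0$ to a single node and a *network index* $\beta$, essentially between 1 and 2, to the mixing matrix and the stepsize. Assuming that the noiseless iteration is stable, we prove a sharp threshold as the edge weights tend to zero, uniformly over the size and topology of the network. If $\alpha_0>\beta$, then DE-SGD is stable and its tail-index tends to $\alpha_0$. If $\alpha_0<\beta$, then it diverges almost surely. In particular, DE-SGD that contracts at a fixed rate has a finite stationary mean, although SGD without communication need not. The barrier $\beta$ tends to 1 on complete and bipartite graphs, but it can be arbitrarily close to 2. It is not determined by the spectrum: we construct two mixing matrices with identical eigenvalues such that DE-SGD converges in law on one and diverges on the other.

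## 1 Introduction

With a constant stepsize, the multiplicative part of the gradient noise can give stochastic gradient descent (SGD) a stationary law with polynomial tails (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). For isotropic Gaussian least squares on one machine, the tail-index solves an explicit scalar equation (Gürbüzbalaban et al., 2021; Damek and Mentemeier, 2024). As the stepsize grows, the stationary law loses first its variance and then its mean, while the algorithm remains stable.

Gürbüzbalaban, Hu, Şimşekli, Yuan and Zhu (2022) brought this theory to DE-SGD, in which $N$ nodes alternate local gradient steps with averaging over a network. Their characterization of the tail-index $\alpha$ assumes that a Lyapunov exponent $\rho$ is negative. Neither quantity is explicit, so they work with one-step bounds $\hat\rho\ge\rho$ and $\hat\alpha\le\alpha$. They compare DE-SGD with centralized SGD (C-SGD) and with disconnected SGD (Dis-SGD), and conclude that communication lowers $\hat\alpha$ when the network or the stepsize is large. At a fixed stepsize, however, $\hat\rho\to\infty$ as $N\to\infty$, so these bounds cannot decide whether a large network has a stationary law at all.

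Other analyses of the topology concern second moments. Vogels et al. (2022) compute mean-square rates for Gaussian least squares, for the variant that averages after the gradient step. On regular networks their formula depends only on the eigenvalues of the mixing matrix. Takezawa et al. (2026) prove convergence rates that involve the whole spectrum, and Versini et al. (2026) expand the stationary bias and variance for small stepsizes. These results do not cover stationary laws of infinite variance. Armacki et al. (2026) take heavy-tailed gradient noise as an assumption and study clipping.

This leaves two questions. How heavy can the tails of DE-SGD become before it diverges, and which property of the network sets the limit? We answer both when every edge carries a small weight. Our contributions are as follows.

- Theorem 3 gives a sharp criterion for the sign of $\rho$ and identifies the true tail-index on the stable side. It compares a scalar index $\alpha_0$ with a deterministic network index $\beta$. The graph need not be transitive or tree-like, and $N$ may be arbitrarily large compared with the degree.
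- Theorem 4 is the resulting lower bound: if $\rho$ is negative and bounded away from zero, then $\alpha>\max(1,\beta)$.
- Corollary 5 shows that an arbitrarily small total communication weight can make DE-SGD diverge at stepsizes where Dis-SGD and C-SGD are both stable.
- Proposition 6 and Theorem 7 show that both ends of the range $[1,2]$ for $\beta$ are approached. Theorem 7 also shows that no condition on the eigenvalues of the mixing matrix characterizes stability.

The closest ideas come from disordered systems. For positive multiplicative growth with mean-field redistribution, Bouchaud and Mézard (2000) found a Pareto exponent above one; see also Bernard et al. (2025) and, for polymers on the complete graph, Comets et al. (2017). Moments of order between 1 and 2 govern polymers with complex weights on trees (Derrida et al., 1993). Our stability proof is in the spirit of the fractional moment method of Aizenman and Molchanov (1993), and the instability mechanism resembles resonant delocalization on trees (Aizenman and Warzel, 2013). The main new step is a lower bound on the Lyapunov exponent that allows cancellations and holds on general graphs.

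## 2 Decentralized SGD and Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. An $N\times N$ matrix acts on $x=(x_1,\dots,x_N)\in\mathbb R^{Nd}$ through its Kronecker product with $I_d$. The $n\times n$ matrix with all entries $1/n$ is $J_n$, and $e$ is a fixed unit vector in $\mathbb R^d$.

**The iteration.** At step $k$, node $i$ draws $b$ fresh samples $(a_l,y_l)$ and forms
$$H_{k,i}=\frac1b\sum_{l=1}^b a_la_l^T,\qquad q_{k,i}=\frac\eta b\sum_{l=1}^b a_ly_l .$$
DE-SGD for least squares, with stepsize $\eta>0$ and mixing matrix $W$, is
$$x^{(k)}=M_kx^{(k-1)}+q_k,\qquad M_k=W-\eta\,\mathrm{blkdiag}(H_{k,1},\dots,H_{k,N}).\tag{2.1}$$
We make the following assumptions.

**(A1)** The features are $a\sim\mathcal N(0,I_d)$ and the labels are $y=a^Tx_*+\xi$, where $\xi\sim\mathcal N(0,\sigma_y^2)$ and $\sigma_y>0$. All features and label errors are independent.

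**(A2)** $W=wI+A$ with $w\in[0,1)$. The matrix $A$ is symmetric and irreducible, its entries lie in $[0,\varepsilon]$, and its row sums equal $\gamma=1-w$.

**(A3)** The matrix $B=W-\eta I=\mathbb EM_k$ satisfies $\|B\|\le r$, where $r\in(0,1)$.

Up to scaling, (A1) is the synthetic data model of Gürbüzbalaban et al. (2022). After a translation we may take $x_*=0$. Their mixing matrix $W=I-\delta L$, with $L$ the Laplacian of a connected $\Delta$-regular graph, satisfies (A2) with $w=1-\delta\Delta$ and $\varepsilon=\delta$. Uniform averaging over closed neighborhoods satisfies it with $w=0$ and $\varepsilon=1/(\Delta+1)$. Assumption (A3) says that the noiseless iteration contracts.

The *parameters* $d,b,w,\eta,r$ are fixed. The phrase **for small $\varepsilon$** means for all $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\in(0,1/2)$ depends only on the parameters and on any tolerance named in the statement. It never depends on $N$ or $A$.

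**Stability and the tail-index.** Let $\Pi_k=M_k\cdots M_1$, with $\Pi_0=I$, and define
$$\rho=\lim_{k\to\infty}\frac1k\log\|\Pi_k\|\quad\text{(a.s.)},\qquad h(s)=\lim_{k\to\infty}\big(\mathbb E\|\Pi_k\|^s\big)^{1/k}.$$
We call the iteration *stable* if $\rho<0$. Its tail-index is then $\alpha=\sup\{s>0:h(s)<1\}$, which agrees with the positive root of $h=1$ used in earlier work. The next fact, valid for every mixing matrix, connects these quantities to the iterates.

**Proposition 1.** *Assume (A1).*

*(i) If $\rho<0$, then $x^{(k)}$ converges in law to some $x^{(\infty)}$. For $s>0$, we have $\mathbb E|x^{(\infty)}|^s<\infty$ if and only if $h(s)<1$.*

*(ii) If $\rho>0$, then $\liminf_k k^{-1}\log|x^{(k)}|\ge\rho$ almost surely, from every initial point.*

All proofs are in the Appendix.

## 3 Decentralized SGD and the Stability Threshold

**3.1 The local index.** A node that receives a constant input from its neighbors has multiplier $wI_d-\eta H$, where $H$ is distributed as $H_{1,1}$. Define
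$$\mu(s)=\big(\mathbb E|(wI_d-\eta H)e|^s\big)^{1/s},\qquad \alpha_0=\inf\{s>0:\mu(s)>1\}.$$
The function $\mu$ is continuous, strictly increasing and unbounded. Hence $\alpha_0<\infty$, and $\mu(\alpha_0)=1$ if $\alpha_0>0$. The local index depends only on $d,b,w,\eta$.

**3.2 The network index.** Put $G_k=AB^k$. For $p>0$, define the symmetric nonnegative $N\times N$ matrix
$$S(p)_{ij}=\sum_{k\ge0}|(G_k)_{ij}|^p,$$
and let $\Lambda(p)$ be its largest eigenvalue.

**Lemma 2.** *Assume (A2)–(A3). For small $\varepsilon$, the function $\Lambda$ is continuous and strictly decreasing, and $\Lambda(\beta)=1$ has a unique solution. It satisfies*
$$1-\frac{\log^+(1/\gamma)}{\log(1/\varepsilon)}\le\beta\le2 .$$

We call $\beta$ the *network index*. It depends only on $w$, $A$ and $\eta$.

**3.3 The threshold.** Our main result compares the two indices.

**Theorem 3.** *Assume (A1)–(A3) and fix $\tau>0$. The following hold for small $\varepsilon$.*

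*(i) If $\alpha_0\ge\beta+\tau$, then $\rho<0$ and $|\alpha-\alpha_0|\le\tau$.*

*(ii) If $\alpha_0\le\beta-\tau$, then $\rho>0$. Thus DE-SGD diverges exponentially fast almost surely.*

A heuristic explains the definition of $\beta$. An error of size one at node $j$ sends node $i$ an input of about $(G_k)_{ij}$ after a delay of $k$ steps. The noise at node $i$ magnifies an input of size $t$ back to size one with probability roughly $t^{\alpha_0}$. Large errors therefore reproduce like a branching process with mean matrix $S(\alpha_0)$, which is supercritical exactly when $\alpha_0<\beta$.

The proof of (ii) avoids the independence that this picture would need. It constructs a weighted $\ell^p$ norm whose logarithm has positive drift from every state. Local noise supplies the drift when the state is spread out, and communication supplies it when the state is concentrated.

## 4 Consequences for the Tail-Index

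**4.1 A lower bound.** Theorem 3 leaves out a narrow window around $\alpha_0=\beta$. An iteration that contracts at a fixed rate cannot lie in this window.

**Theorem 4.** *Assume (A1)–(A3) and fix $\tau>0$. For small $\varepsilon$,*
$$\rho\le-\tau\quad\Longrightarrow\quad \alpha>\max(1,\beta)\ \text{ and }\ |\alpha-\alpha_0|\le\tau .$$
*In particular, the stationary law then has a finite mean.*

**4.2 Comparison with Disconnected SGD and Centralized SGD.** Dis-SGD is (2.1) with $W=I$, and C-SGD is SGD on one node with batch size $bN$. Dis-SGD can be stable with an infinite mean. Weak communication with many neighbors turns this behavior into divergence.

**Corollary 5.** *Assume (A1). For all $d$ and $b$, there is a nonempty open interval of stepsizes $\eta$ with the following properties.*

*(i) Dis-SGD is stable, with tail-index in $(0,1)$.*

*(ii) C-SGD is stable for large $N$, and its tail-index tends to infinity with $N$.*

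*(iii) For each $w<1$ close enough to 1 and for small $\varepsilon$, DE-SGD diverges almost surely on every network satisfying (A2).*

**4.3 Effect of the network structure.** On several familiar networks, including hypercubes and complete graphs, the barrier is at 1.

**Proposition 6.** *Assume (A2)–(A3). Suppose that $\eta<2w$, or that the graph of $A$ is bipartite, or that $A=\gamma J_N$. Then, for small $\varepsilon$, we have $|\beta-1|\le C/\log(1/\varepsilon)$, where $C$ depends only on the parameters.*

When $\eta>2w$, the barrier can be almost 2, and the eigenvalues do not locate it.

**Theorem 7.** *Assume (A1), let $\eta>2w$, and let $1<s<\alpha_0<p<2$. There are $r<1$ and $\zeta>0$ such that, for small $\varepsilon$, there exist matrices $W,W'$ satisfying (A2)–(A3) with the following properties.*

*(i) They have the same size and the same eigenvalues, counted with multiplicity. Their second largest eigenvalue is $1-\zeta$.*

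*(ii) $\beta(W)>p$ and $\beta(W')<s$.*

*(iii) DE-SGD diverges almost surely with $W$. It is stable with $W'$, and its tail-index tends to $\alpha_0$ as $\varepsilon\to0$.*

Thus, away from boundary cases, stability on *all* networks with small weights and a stable noiseless iteration is equivalent to $\alpha_0>1$ when $\eta<2w$. It is equivalent to $\alpha_0>2$ when $\eta>2w$.

**Example.** Take $d=b=1$ and $w=0$. Then $\mu(1)=\eta$ and $\mu(2)=\sqrt3\,\eta$. For small $\varepsilon$, networks satisfying (A2)–(A3) behave as follows.

| Stepsize | Local index | Behavior of DE-SGD |
|---|---|---|
| $\eta<1/\sqrt3$ | $\alpha_0>2$ | Stable on every network |
| $1/\sqrt3<\eta<1$ | $1<\alpha_0<2$ | Stable on the complete graph; in general not determined by the spectrum |
| $\eta>1$ | $\alpha_0<1$ | Divergent on every network |

As $\eta\uparrow1$, the complete graph gives stable iterations with tail-index arbitrarily close to 1.

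## 5 Conclusion

On networks of large degree, the tail-index of a stable DE-SGD iteration is asymptotically a local quantity, and the topology determines how small it can be before divergence occurs. This barrier lies between the loss of the mean and the loss of the variance. It depends on the $\ell^p$ growth of the noiseless dynamics, which the eigenvalues do not determine. Our results assume isotropic Gaussian data, a nearly common self-weight and a stable noiseless iteration. They give no numerical value of $\varepsilon_0$ and do not cover rings or stars.

# Appendix

## A Notation and Tools

Write
$$M_k=A+D_k=B+\Xi_k,$$
where $D_k$ and $\Xi_k$ are block diagonal, with blocks $D_{k,i}=wI_d-\eta H_{k,i}$ and $\Xi_{k,i}=\eta(I_d-H_{k,i})$. The blocks are independent over $(k,i)$, and $\mathbb E\Xi_{k,i}=0$. Rotation invariance gives
$$\mathbb E|D_{k,i}v|^s=\mu(s)^s|v|^s\qquad(v\in\mathbb R^d).\tag{A.1}$$

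For weights $\pi\in(0,\infty)^N$ and $p>0$, put $|x|_{p,\pi}=(\sum_i\pi_i|x_i|^p)^{1/p}$. We use the triangle inequality only for exponents at least 1. Let $e_j$ be the $j$-th basis vector of $\mathbb R^N$, and let $\mathbf e_j=e_j\otimes e$.

The proofs of Lemma 2 and of the assertions about $\rho$ and $\alpha$ in Theorem 3 do not use the identity $\gamma+w=1$. We give them for **any fixed row sum $\gamma\in(0,2]$**, regarded as one more parameter, with $B=A+(w-\eta)I$. The proof of Theorem 4 uses this freedom.

We rely on three published results.

**Martingale moments.** Let $s>1$ and $\bar s=\min(s,2)$. The square function inequality of Burkholder (1966) implies that $\mathbb R^d$-valued martingale differences $X_l$ satisfy
$$\Big\|\sum_lX_l\Big\|_{L^s}\le C_{s,d}\Big(\sum_l\|X_l\|_{L^s}^{\bar s}\Big)^{1/\bar s}.\tag{A.2}$$

**Small balls** (Carbery and Wright, 2001). Let $P$ be a nonzero $\mathbb R^n$-valued polynomial of degree at most two in any number of independent standard Gaussians. Then
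$$\mathbb P\big(|P|\le t(\mathbb E|P|^2)^{1/2}\big)\le C_n\sqrt t\qquad(t>0).\tag{A.3}$$
The vector form follows by applying the scalar theorem to the coordinate with the largest second moment.

**Ramanujan graphs** (Lubotzky et al., 1988). There are finite connected 6-regular Cayley graphs of arbitrarily large girth whose adjacency eigenvalues other than 6 all lie in $[-2\sqrt5,2\sqrt5]$.

## B Technical Proofs

### B.1 Proof of Proposition 1

(i) When $\rho<0$, the series with terms $X_k=M_1\cdots M_{k-1}q_k$ converges almost surely, and its sum has the limiting law (Buraczewski et al., 2016, Theorem 4.1.4). If $h(s)<1$, then $\mathbb E|X_k|^s$ decays geometrically, so the sum has a finite $s$-th moment.

Conversely, suppose that this moment is finite. Given all features, the $X_k$ are independent and symmetric, so Lévy's inequality gives $\mathbb E\sup_k|X_k|^s<\infty$. Dominated convergence then gives $\mathbb E|X_k|^s\to0$. The law of $q_k$ is not supported on a hyperplane, so $\mathbb E|Qq_k|^s\ge c\|Q\|^s$ for some $c>0$ and all deterministic matrices $Q$. Hence $\mathbb E\|\Pi_k\|^s\to0$, and submultiplicativity gives $h(s)<1$.

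(ii) Let $Q=M_k\cdots M_2$ and condition on steps $2,\dots,k$. Then $x^{(k)}$ is $Qx^{(1)}$ plus a constant, which is a polynomial of degree at most two in the Gaussians of step 1. Also $\mathrm{Cov}(x^{(1)})\succeq\mathrm{Cov}(q_1)=\eta^2\sigma_y^2I/b$. By (A.3),
$$\mathbb P\big(|x^{(k)}|<k^{-4}\|Q\|\big)\le Ck^{-2}.$$
The claim follows from the Borel–Cantelli lemma and $k^{-1}\log\|M_k\cdots M_2\|\to\rho$. $\square$

### B.2 Proof of Lemma 2

The matrices $A$ and $B$ commute, and $|Ae_j|^2\le\gamma\varepsilon\le2\varepsilon$. Therefore
$$\sum_i(G_k)_{ij}^2=|B^kAe_j|^2\le2\varepsilon r^{2k}.\tag{B.1}$$
In particular, $|(G_k)_{ij}|\le\sqrt{2\varepsilon}\,r^k$. Thus $\Lambda$ is finite and continuous. The largest eigenvalue of a nonnegative matrix is monotone in its entries, so
$$\Lambda(p')\le(2\varepsilon)^{(p'-p)/2}\Lambda(p)\qquad(p'>p).\tag{B.2}$$
Hence $\Lambda$ is strictly decreasing. By (B.1), $\Lambda(2)\le2\varepsilon/(1-r^2)<1$ for small $\varepsilon$. For $p\le1$, the term $k=0$ shows that every row sum of $S(p)$ is at least $\gamma\varepsilon^{p-1}$. This is at least 1 at the stated lower endpoint. $\square$

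### B.3 Proof of Theorem 3(i)

For $\lambda\ge1$, let
$$S(p,\lambda)_{ij}=\sum_{k\ge0}|\lambda^{-k}(G_k)_{ij}|^p,$$
and let $\Lambda(p,\lambda)$ be its largest eigenvalue. This matrix is irreducible because $A$ is, so it has a positive Perron eigenvector. Given $s>1$, $\lambda$ and $\pi$, define for a sequence $z=(z_k)_{k\ge0}$ of random vectors
$$[z]_T=\Big(\sum_{k=0}^T\lambda^{-sk}\,\mathbb E|z_k|_{s,\pi}^s\Big)^{1/s},\qquad [z]=\lim_{T\to\infty}[z]_T .$$
The following estimate is used in both parts of the theorem.

**Lemma 8.** *Let $s>1$ and $\bar s=\min(s,2)$. Suppose that $\sum_i\pi_iS(\bar s,\lambda)_{ij}\le\kappa\pi_j$ for all $j$, and that $\pi\equiv1$ if $s>2$. For deterministic $v_0$, put*
$$v_k=\Pi_kv_0,\qquad f_k=Av_k,\qquad \bar f_k=G_kv_0 .$$
*There is a constant $C_1=C_1(s,d,b,\eta)$ such that, with $\kappa_1=C_1\kappa^{1/\bar s}$ and every finite $T$,*

*(a) $[f-\bar f]_T\le\kappa_1[v]_T$;*

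*(b) $(\lambda-\mu(s)-\kappa_1)[v]_T\le\lambda|v_0|_{s,\pi}+[\bar f]_T$;*

*(c) $(\mu(s)-\kappa_1)[v]_T\le\lambda[v]_{T+1}+[\bar f]_T$.*

*Proof.* Iterating $v_{t+1}=Bv_t+\Xi_{t+1}v_t$ gives
$$(f_k-\bar f_k)_i=\sum_{t<k}\sum_j(G_{k-1-t})_{ij}\,\Xi_{t+1,j}v_{t,j}.$$
In the lexicographic order on $(t,j)$, the summands are martingale differences. Write $g_l(i,j)=|\lambda^{-l}(G_l)_{ij}|^{\bar s}$ and $n_{t,j}=\lambda^{-t}\|v_{t,j}\|_{L^s}$. By (A.2) and $\lambda\ge1$,
$$\begin{aligned}\lambda^{-sk}\,\mathbb E|(f_k-\bar f_k)_i|^s&\le C_1^s\Big(\sum_{t<k}\sum_jg_{k-1-t}(i,j)\,n_{t,j}^{\bar s}\Big)^{s/\bar s}\\&\le C_1^s\kappa^{s/\bar s-1}\sum_{t<k}\sum_jg_{k-1-t}(i,j)\,n_{t,j}^s .\end{aligned}$$
The second step is an identity for $s\le2$. For $s>2$ it is Jensen's inequality, since the row sums of $S(2,\lambda)$ are then at most $\kappa$. Multiplying by $\pi_i$ and summing over $i$ and $k\le T$ proves (a).

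Let $v^+=(v_{k+1})_{k\ge0}$. Since $v_{k+1}=D_{k+1}v_k+f_k$, (A.1) and (a) give
$$\big|[v^+]_T-\mu(s)[v]_T\big|\le[f]_T\le[\bar f]_T+\kappa_1[v]_T .$$
Moreover, $[v^+]_T^s=\lambda^s\big([v]_{T+1}^s-|v_0|_{s,\pi}^s\big)$, so
$$\lambda\big([v]_T-|v_0|_{s,\pi}\big)\le[v^+]_T\le\lambda[v]_{T+1}.$$
These two displays prove (b) and (c). $\square$

We now prove part (i). Put $s_\pm=\alpha_0\pm\tau/2$ and $\lambda=1$. By Lemma 2, $s_-\ge\beta+\tau/2>1$ for small $\varepsilon$. For each $s\in\{s_-,s_+\}$, choose $\pi$ and $\kappa$ as follows.

- If $s\le2$, let $\pi$ be a Perron vector of $S(s)$. By (B.2), we can take $\kappa=(2\varepsilon)^{\tau/4}$.
- If $s>2$, let $\pi\equiv1$. By (B.1), we can take $\kappa=2\varepsilon/(1-r^2)$.

In both cases $\kappa\to0$ as $\varepsilon\to0$, uniformly in the network.

First take $s=s_-$, so that $\mu(s)<1$. For small $\varepsilon$ the coefficient in Lemma 8(b) is positive. Since $[\bar f]<\infty$ by (A3), we get $[v]<\infty$ for every $v_0$. Applying this to a basis of $\mathbb R^{Nd}$ gives $\mathbb E\|\Pi_k\|^s\to0$. Hence $h(s_-)<1$, and Jensen's inequality gives $\rho\le s_-^{-1}\log h(s_-)<0$.

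Next take $s=s_+$, so that $\mu(s)>1$, and suppose that $h(s)<1$. With $v_0=\mathbf e_1$, we have $0<[v]<\infty$ and
$$[\bar f]\le\kappa^{1/\bar s}|v_0|_{s,\pi}\le\kappa^{1/\bar s}[v].$$
For $s>2$ this uses that the $\ell^s$ norm is at most the $\ell^2$ norm. Letting $T\to\infty$ in Lemma 8(c) gives $\mu(s)\le1+(C_1+1)\kappa^{1/\bar s}$, which is false for small $\varepsilon$. Hence $h(s_+)\ge1$. Since $h(s)^{1/s}$ is nondecreasing, $s_-\le\alpha\le s_+$. $\square$

### B.4 Proof of Theorem 3(ii)

For given $p$ and $\pi$, and for $x\ne0$, define
$$\Gamma(k,x)=\mathbb E\log\frac{|\Pi_kx|_{p,\pi}}{|x|_{p,\pi}} .$$
We will choose $p$ and $\pi$ so that every $x$ has a time $k$ with $\Gamma(k,x)\ge1$.

**Step 1: controlling cancellations.** Let $Q$ be a deterministic matrix with $d\times d$ blocks $Q_{ij}$. Define $\sigma(Q,x)\in\mathbb R^N$ by
$$\sigma_i(Q,x)=\big(\mathbb E|(QM_1x)_i|^2\big)^{1/2}.$$
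For a random matrix $Q$, the notation means this deterministic function evaluated at $Q$.

The vectors $\Xi_{1,j}x_j$ are independent and centered, with covariances $\frac{\eta^2}b(|x_j|^2I_d+x_jx_j^T)$. Therefore
$$\sigma_i(Q,x)^2\ge|(QBx)_i|^2+\frac{\eta^2}b\sum_j\|Q_{ij}\|^2|x_j|^2 .$$
Since $A=B-(w-\eta)I$, there is $c_0=c_0(b,w,\eta)>0$ such that, for all $i$ and $j$,
$$\sigma_i(Q,x)\ge c_0\|Q_{ij}\|\,|x_j|,\tag{B.3}$$
$$\sigma_i(I,x)\ge c_0|(Ax)_i|,\qquad \sigma_i(Q,\mathbf e_j)\ge c_0|(QA\mathbf e_j)_i|.\tag{B.4}$$

**Lemma 9.** *There is $C_0=C_0(d,b,w,\eta)$ such that the following hold for all $p>0$ and all $\pi$.*

*(a) For deterministic $Q$ and $x$, there is a random variable $U\ge0$ with $\mathbb EU^2\le C_0^2$ and*
$$\log|QM_1x|_{p,\pi}\ge\log|\sigma(Q,x)|_{p,\pi}-U .$$

*(b) If $v_0\neq0$ and $v_k=\Pi_kv_0$, then*
$$\log|v_k|_{p,\pi}\ge\log\max\big(|v_{k-1}|_{p,\pi},|Av_{k-1}|_{p,\pi}\big)-U_k,$$
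*where $U_k\ge0$ and $\mathbb E[U_k^2\mid M_1,\dots,M_{k-1}]\le C_0^2$.*

*(c) Let $x\ne0$, $k\ge0$, $g\ge0$ and $\delta\le1/2$. If $|\sigma(\Pi_k,x)|_{p,\pi}\ge\exp(g)|x|_{p,\pi}$ with probability at least $1-\delta$, then*
$$\Gamma(k+1,x)\ge g/2-C_0-C_0(k+1)\sqrt\delta .$$

*Proof.* (a) We may assume $\sigma\ne0$. Put $P_i=(QM_1x)_i$ and $\nu_i=\pi_i\sigma_i^p/|\sigma|_{p,\pi}^p$, and omit indices with $\sigma_i=0$. The $\nu_i$ sum to one. By concavity of the logarithm,
$$\log\frac{|P|_{p,\pi}}{|\sigma|_{p,\pi}}\ge\sum_i\nu_i\log\frac{|P_i|}{\sigma_i}\ge-U,\qquad U=\sum_i\nu_i\log^+\frac{\sigma_i}{|P_i|}.$$
By (A.3), each $\log^+(\sigma_i/|P_i|)$ has $L^2$ norm bounded in terms of $d$. Minkowski's inequality gives the same bound for $U$.

(b) Apply (a) conditionally with $Q=I$, use (B.3) and (B.4), and enlarge $C_0$. In particular, $v_k\ne0$ almost surely.

(c) The matrix $Q=M_{k+1}\cdots M_2$ has the law of $\Pi_k$ and is independent of $M_1$. Let $\mathcal E$ be the event that $|\sigma(Q,x)|_{p,\pi}\ge\exp(g)|x|_{p,\pi}$. By (a), this event contributes at least $(g-C_0)\mathbb P(\mathcal E)\ge g/2-C_0$ to $\Gamma(k+1,x)$. By (b) and the Cauchy–Schwarz inequality, its complement contributes at least
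$$-\sum_{t=1}^{k+1}\mathbb E[U_t;\mathcal E^c]\ge-C_0(k+1)\sqrt\delta.\qquad\square$$

**Step 2: states that are spread out.**

**Lemma 10.** *Let $\alpha_0<p\le2$. There are $L\in\mathbb N$ and $\theta>0$, depending only on $p$ and the parameters, such that for small $\varepsilon$, every $\pi$ and every $x\neq0$,*
$$\max_i\pi_i|x_i|^p\le\theta|x|_{p,\pi}^p\quad\Longrightarrow\quad\Gamma(L+1,x)\ge1 .$$

*Proof.* Since $\mu(p)>1$, we can choose $L$ so that
$$g:=L\log\mu(p)+\log c_0-p^{-1}\log8\ge2C_0+4 .$$
Then choose $\delta\in(0,1/2]$ with $C_0(L+1)\sqrt\delta\le1$.

Let $P_i=D_{L,i}\cdots D_{1,i}$ and $E_i=(\Pi_L)_{ii}-P_i$. Expand $\Pi_L=(A+D_L)\cdots(A+D_1)$ and consider a term with $l\ge1$ factors $A$. Its $(i,i)$ block is a sum over closed walks of length $l$. The weights of these walks are nonnegative and sum to $(A^l)_{ii}\le\varepsilon2^l$. Each weight multiplies a product of $L-l$ blocks from distinct times, which are independent. With $m_2=(\mathbb E\|D_{1,1}\|^2)^{1/2}$, it follows that
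$$(\mathbb E\|E_i\|^2)^{1/2}\le\varepsilon(2+m_2)^L.\tag{B.5}$$

Put $\nu_i=\pi_i|x_i|^p/|x|_{p,\pi}^p\le\theta$. By (A.1) and independence, $\sum_i\nu_i|P_ie|^p$ has mean $\mu(p)^{pL}$ and variance at most $\theta\mu(2p)^{2pL}$. For small $\theta$, it is therefore at least $\mu(p)^{pL}/2$ with probability at least $1-\delta/2$. By (B.5) and Markov's inequality, for small $\varepsilon$ we also have $\sum_i\nu_i\|E_i\|^p\le\mu(p)^{pL}/8$ with probability at least $1-\delta/2$.

Since $|P_ie|^p\le2\|(\Pi_L)_{ii}\|^p+2\|E_i\|^p$, on the intersection of these events
$$\sum_i\nu_i\|(\Pi_L)_{ii}\|^p\ge\mu(p)^{pL}/8 .$$
By (B.3) with $j=i$, this gives $|\sigma(\Pi_L,x)|_{p,\pi}\ge\exp(g)|x|_{p,\pi}$. Lemma 9(c) completes the proof. $\square$

**Step 3: states at a single node.**

**Lemma 11.** *Suppose that $\alpha_0\le\beta-\tau$. There is $p\in(\alpha_0,2]$, depending only on $\tau$ and the parameters, with the following property. For every $\Gamma_0>0$ and for small $\varepsilon$, there are weights $\pi$ and times $k_1,\dots,k_N\ge1$ such that $\Gamma(k_j,\mathbf e_j)\ge\Gamma_0$ for all $j$.*

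*Proof.* If $\alpha_0<1$, take $p=(1+\alpha_0)/2$, $\pi\equiv1$ and $k_j=1$. Lemma 9(b) gives
$$\Gamma(1,\mathbf e_j)\ge p^{-1}\log(\gamma\varepsilon^{p-1})-C_0,$$
which tends to infinity. From now on, assume $\alpha_0\ge1$.

*Choice of the weights.* Let $\lambda_0=r^{-\tau/4}>1$. Since $\mu(\alpha_0)=1$, we can fix
$$\alpha_0<p<s\le\alpha_0+\tau/2\qquad\text{with}\qquad\mu(s)<\lambda_0 .$$
Then $1<p<s<2$ and $\beta-s\ge\tau/2$. Using $|(G_k)_{ij}|\le r^k$, we obtain
$$|(G_k)_{ij}|^\beta\le r^{k\tau/2}|(G_k)_{ij}|^s\le|\lambda_0^{-k}(G_k)_{ij}|^s .$$
Hence $\Lambda(s,\lambda_0)\ge\Lambda(\beta)=1$.

Put $C_2=\big(4C_1\lambda_0/(\lambda_0-\mu(s))\big)^s$. Fix $\kappa\in(0,1)$ so small that, with $\delta=(16C_2+1)\kappa$,
$$C_1\kappa^{1/s}\le\tfrac12(\lambda_0-\mu(s)),\qquad\delta\le\tfrac12,\qquad C_0\sqrt\delta\le\tfrac14\log\lambda_0.\tag{B.6}$$
These choices depend only on $\tau$ and the parameters.

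The function $\Lambda(s,\cdot)$ is continuous on $[1,\infty)$, and its limit at infinity is at most $2\varepsilon^{s-1}$. For small $\varepsilon$, there is therefore some $\lambda\ge\lambda_0$ with $\Lambda(s,\lambda)=\kappa$. Let $\pi$ be a Perron vector of $S(s,\lambda)$. Fix a node $j$. Rescaling $\pi$ does not change $\Gamma$, so we may assume $\pi_j=1$.

*The input from the network is close to its mean.* Apply Lemma 8 with $v_0=A\mathbf e_j$, and set
$$z=(v_0,f_0,f_1,\dots),\qquad\bar z=(v_0,\bar f_0,\bar f_1,\dots).$$
Then $|v_0|_{s,\pi}\le[\bar z]<\infty$ and $[\bar f]\le\lambda[\bar z]$. By (B.6),
$$\lambda-\mu(s)-\kappa_1\ge\lambda\,\frac{\lambda_0-\mu(s)}{2\lambda_0}.$$
Lemma 8(b) gives $[v]\le4\lambda_0[\bar z]/(\lambda_0-\mu(s))$. Since $[z-\bar z]=\lambda^{-1}[f-\bar f]$, Lemma 8(a) then gives
$$[z-\bar z]^s\le C_2\kappa[\bar z]^s.\tag{B.7}$$

We also need a lower bound on $[\bar z]$. The sequence $u_k=G_k\mathbf e_j$ has $[u]^s=\kappa$ by the eigenvector equation. Moreover, $\bar z_0=u_0$ and $\bar z_{k+1}=u_{k+1}-(w-\eta)u_k$. Jensen's inequality gives $|w-\eta|\le\mu(1)\le1$. By the triangle inequality,
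$$[\bar z]\ge(1-1/\lambda_0)\,\kappa^{1/s}.\tag{B.8}$$
Finally, $|(AB^kA)_{ij}|\le|Ae_i|\,|Ae_j|\le2\varepsilon$, so
$$|\bar z_{k,i}|\le2\varepsilon\qquad\text{for all }k,i.\tag{B.9}$$

*Choice of the time.* Let
$$\omega_k=\lambda^{-sk}|\bar z_k|_{s,\pi}^s,\qquad\omega_k'=\lambda^{-sk}\,\mathbb E|z_k-\bar z_k|_{s,\pi}^s .$$
By (B.7), the indices with $\omega_k'>2C_2\kappa\omega_k$ carry at most half of $\sum_k\omega_k=[\bar z]^s$. The indices with $\omega_k<[\bar z]^s/(4(k+1)^2)$ carry less than half. Hence some deterministic $k\ge0$ satisfies
$$\omega_k'\le2C_2\kappa\,\omega_k,\qquad\omega_k\ge\frac{[\bar z]^s}{4(k+1)^2}.\tag{B.10}$$

*The gain in $\ell^p$.* By Markov's inequality, with probability at least $1-16C_2\kappa$,
$$|z_k-\bar z_k|_{s,\pi}^s\le\tfrac18|\bar z_k|_{s,\pi}^s .$$
On this event, the nodes with $|z_{k,i}|<|\bar z_{k,i}|/2$ carry at most a fraction $2^s/8\le1/2$ of $|\bar z_k|_{s,\pi}^s$. Summing over the other nodes and using (B.9), we get
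$$\lambda^{-pk}|z_k|_{p,\pi}^p\ge\tfrac18(2\varepsilon)^{p-s}\omega_k.\tag{B.11}$$

For $k\ge1$ we have $z_k=Av_{k-1}$, while $z_0=v_0$. By Lemma 9(b) and Chebyshev's inequality, with probability at least $1-\kappa$,
$$\log|v_k|_{p,\pi}\ge\log|z_k|_{p,\pi}-C_0/\sqrt\kappa .$$
Also, (B.4) gives $|\sigma(\Pi_k,\mathbf e_j)|_{p,\pi}\ge c_0|v_k|_{p,\pi}$. Combining these bounds with (B.8), (B.10) and (B.11), we find that with probability at least $1-\delta$,
$$\log|\sigma(\Pi_k,\mathbf e_j)|_{p,\pi}\ge g:=k\log\lambda_0-2\log(k+1)+\frac{s-p}p\log\frac1\varepsilon-C_3 .$$
Here and below, $C_3$ and $C_4$ depend only on $\tau$ and the parameters. For small $\varepsilon$, we have $g\ge0$ whatever the value of $k$. Since $|\mathbf e_j|_{p,\pi}=1$, Lemma 9(c) and (B.6) give
$$\Gamma(k+1,\mathbf e_j)\ge\frac k4\log\lambda_0-\log(k+1)+\frac{s-p}{2p}\log\frac1\varepsilon-C_4 .$$
The right side tends to infinity as $\varepsilon\to0$, uniformly in $k\ge0$. Take $k_j=k+1$. $\square$

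**Step 4: iteration.** Take $p$ from Lemma 11 and then $L,\theta$ from Lemma 10. Take $\pi$ and the times $k_j$ from Lemma 11, with a constant
$$\Gamma_0\ge1+C_0-\log c_0-p^{-1}\log\theta .$$
Let $x\ne0$. If $x$ satisfies the hypothesis of Lemma 10, put $k(x)=L+1$. Otherwise, let $j$ be the first node with $\pi_j|x_j|^p>\theta|x|_{p,\pi}^p$, and put $k(x)=k_j+1$.

In the second case, (B.3) gives $\sigma_i(Q,x)\ge c_0|x_j|\,|(Q\mathbf e_j)_i|$. Applying Lemma 9(a) conditionally on $Q=M_{k_j+1}\cdots M_2$, we obtain
$$\Gamma(k_j+1,x)\ge\Gamma(k_j,\mathbf e_j)+p^{-1}\log\theta+\log c_0-C_0\ge1 .$$
Thus $\Gamma(k(x),x)\ge1$ for every $x\ne0$. Also $k_*=\max_xk(x)$ is finite, because there are finitely many nodes.

Fix $v_0\ne0$, let $v_t=\Pi_tv_0$, and define stopping times by $t_0=0$ and $t_{n+1}=t_n+k(v_{t_n})$. The increments of $\log|v_{t_n}|_{p,\pi}$ have conditional means at least 1. Their conditional second moments are bounded by a constant, which may depend on the network. This follows from Lemma 9(b) for the negative parts, and from the moments of $\|M_1\|$ for the positive parts.

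The strong law for martingales now gives $\liminf_nn^{-1}\log|v_{t_n}|_{p,\pi}\ge1$ almost surely. Since $n\le t_n\le nk_*$ and $|\cdot|_{p,\pi}$ is equivalent to the Euclidean norm, $\rho\ge1/k_*>0$. Proposition 1(ii) gives the divergence of the iterates. $\square$

### B.5 Proof of Theorem 4

Fix $\ell$ with $\max(r,\exp(-\tau),1/2)<\ell<1$. The matrices $M_k/\ell$ have the form allowed in Appendix A, with $A,w,\eta,r,\varepsilon$ all divided by $\ell$ and with row sum at most 2. Mark their associated quantities with primes. Then
$$\rho'=\rho-\log\ell<0,\qquad\mu'=\mu/\ell,\qquad G_k'=\ell^{-k-1}G_k,$$
and hence $\beta'\ge\beta$. For any fixed $\tau'>0$ and for small $\varepsilon$, Theorem 3(ii) forces
$$\alpha_0'>\beta'-\tau'\ge\beta-\tau'.\tag{B.12}$$

Taking $\tau'=1/2$ shows that $\alpha_0'>0$. Thus $\mu(\alpha_0')=\ell<1$, so $\alpha_0>\alpha_0'$. This gap depends only on $\tau$ and the parameters. Now take $\tau'=\min(\tau,(\alpha_0-\alpha_0')/3)$ in (B.12). It gives $\alpha_0>\beta+2\tau'$, so Theorem 3(i) yields $|\alpha-\alpha_0|\le\tau'$. Therefore $\alpha>\beta+\tau'$, which exceeds 1 for small $\varepsilon$ by Lemma 2. The mean is finite by Proposition 1(i). $\square$

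### B.6 Proof of Corollary 5

By (A.1), Dis-SGD has $h(s)=\mathbb E|(I-\eta H)e|^s$. As a function of $\eta$, $h(1)$ is convex and equals 1 at $\eta=0$. It is below 1 for small $\eta>0$, because $h(2)=1-2\eta+O(\eta^2)$. At $\eta=2$ it is at least $\mathbb E|1-2e^THe|>1$, since $1-2e^THe$ has mean $-1$ and takes both signs.

Hence $h(1)=1$ at some $\eta_1\in(0,2)$, and $h(1)>1$ for $\eta>\eta_1$. At $\eta_1$, strict Jensen's inequality gives $h(1/2)<1$. For $\eta$ in a short interval to the right of $\eta_1$, contained in $(0,2)$, we therefore have $h(1/2)<1<h(1)$. This proves (i).

For C-SGD the same formula holds with batch size $bN$. Thus $h(s)\to|1-\eta|^s<1$ for every $s>0$, which proves (ii).

For $w$ close to 1, we have $\mu(1)>1$ and $\eta<2w$. Then $\alpha_0<1$, and (A3) holds with $r=|w-\eta|+1-w<1$. Lemma 2 and Theorem 3(ii) prove (iii). $\square$

### B.7 Proof of Proposition 6

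By (B.2) and Lemma 2, it suffices to bound $\Lambda(1)$ in terms of the parameters. The absolute column sums of $B$ are at most $\chi=|w-\eta|+\gamma$. Hence $\Lambda(1)\le\gamma/(1-\chi)$ whenever $\chi<1$.

If $\eta<2w$, then $\chi<1$ directly. If the graph is bipartite, then $\gamma$ and $-\gamma$ are both eigenvalues of $A$, so $\chi=\|B\|\le r$. If $A=\gamma J_N$, then $G_k=\gamma(1-\eta)^kJ_N$ and $\Lambda(1)\le\gamma/(1-r)$. $\square$

### B.8 Proof of Theorem 7

We first build a matrix whose noiseless dynamics contracts in $\ell^2$ but grows for a long time in $\ell^p$. We then replicate its nodes in two ways that give the same spectrum.

**The base matrix.** Since $\alpha_0>1$, we have $|w-\eta|\le\mu(1)<1$. Together with $\eta>2w$, this gives $0<1+w-\eta<\gamma$. Put $\vartheta_c=(5^{1/c}+5^{1-1/c})/6$, so that $\vartheta_p>\vartheta_2$. Fix $t>0$ so small that
$$u=1+w-\eta-\tfrac t2(\vartheta_2+\vartheta_p)>0,\qquad\zeta=\gamma-u-t>0 .$$
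Then
$$r:=\max\big(|1-\eta|,\ \eta-w+u+t\vartheta_2\big)<1<\eta-w+u+t\vartheta_p=:r_p .$$

Let $R$ be the adjacency matrix, divided by 6, of one of the Ramanujan graphs in Appendix A. Let $X$ be the $2\times2$ matrix that swaps two coordinates, and set
$$K=u\,X\otimes I+t\,I_2\otimes R .$$
Denote its size by $n$. The weighted graph of $K$ is vertex-transitive, its row sums are $u+t$, and its eigenvalues lie in $[-u-t\vartheta_2,u+t]$.

Put $\varphi_k(x)=x(w-\eta+x)^k$, so that $|\varphi_k|\le r^k$ on $[-u-t\vartheta_2,\gamma]$. For $c\in(1,2)$, the sum
$$\Sigma(c)=\sum_{k\ge0}\sum_i|\varphi_k(K)_{io}|^c$$
is therefore finite. By transitivity it does not depend on the vertex $o$.

**Growth in $\ell^p$.** We claim that $\Sigma(p)\to\infty$ as the girth tends to infinity. We test against a spherical function of the tree (see Figà-Talamanca and Nebbia, 1991). Let $p'=p/(p-1)$, and define
$$\psi(0)=1,\qquad\psi(1)=\vartheta_p,\qquad\psi(l-1)+5\psi(l+1)=6\vartheta_p\psi(l)\quad(l\ge1).$$
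The characteristic roots are $5^{-1/p'}>5^{-1/p}$, so $|\psi(l)|^{p'}\le C5^{-l}$.

Temporarily replace the Ramanujan graph by the 6-regular tree. Write $|v|$ for the distance to the root, and let $o=(0,\text{root})$. The function
$$\Psi(\iota,v)=(-1)^{\iota+|v|}\psi(|v|),\qquad\iota\in\{0,1\},$$
satisfies $K\Psi=-(u+t\vartheta_p)\Psi$ and $\Psi(o)=1$. Consequently,
$$\Big|\sum_i\varphi_k(K)_{io}\Psi(i)\Big|=(u+t\vartheta_p)\,r_p^k .$$
Only vertices with $|v|\le k+1$ contribute, and the sum of $|\Psi|^{p'}$ over them is at most $C'(k+2)$. Hölder's inequality gives
$$\sum_i|\varphi_k(K)_{io}|^p\ge c'\,r_p^{pk}(k+2)^{1-p},$$
with $c'>0$ independent of $k$. The same bound holds on the finite graph once its girth exceeds $2k+3$. Since $r_p>1$, the claim follows.

**Two matrices with the same spectrum.** For integers $m,m'\ge1/\varepsilon$, put $N=n(m+m')$ and
$$A(m,m')=\big[(K\otimes J_m)\oplus(u+t)J_{nm'}\big]+\zeta J_N .$$
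This matrix is symmetric, its entries lie in $(0,\varepsilon]$, and its row sums are $\gamma$.

The bracketed matrix has constant row sums $u+t$, so it commutes with $J_N$. Adding $\zeta J_N$ only moves the eigenvalue of the constant vector from $u+t$ to $\gamma$. The spectrum of $A(m,m')$ thus consists of the spectrum of $K$, the eigenvalue $\gamma$, and $N-n-1$ further zeros. It is unchanged when $m$ and $m'$ are exchanged. Hence
$$W=wI+A(m,m'),\qquad W'=wI+A(m',m)$$
satisfy (A2), (A3) and assertion (i).

**Their network indices.** For $A=A(m,m')$, we have $G_k=\varphi_k(A)$. Since $\varphi_k(0)=0$,
$$G_k=\big[(\varphi_k(K)\otimes J_m)\oplus0\big]+F_k,$$
where
$$F_k=\big[0\oplus\varphi_k(u+t)J_{nm'}\big]+\big(\varphi_k(\gamma)-\varphi_k(u+t)\big)J_N .$$
The entries of $F_k$ are at most $3r^k/n$ in modulus, and its absolute row sums are at most $3r^k$. For $c\in(1,2)$, the matrix with entries $\sum_k|(F_k)_{ij}|^c$ therefore has row sums at most
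$$\epsilon_n(c)=\frac{9n^{1-c}}{1-r}.$$
The corresponding matrix for $\varphi_k(K)\otimes J_m$ has constant row sums $m^{1-c}\Sigma(c)$. Apply $|x+y|^c\le2|x|^c+2|y|^c$ entrywise in both directions. For symmetric nonnegative matrices the largest eigenvalue is monotone and subadditive, so
$$\tfrac12m^{1-c}\Sigma(c)-\epsilon_n(c)\le\Lambda(c)\le2m^{1-c}\Sigma(c)+2\epsilon_n(c).\tag{B.13}$$
For $W'$, the same bounds hold with $m'$ in place of $m$.

We now make three choices in order.

1. Fix $m\ge1/\varepsilon$.
2. Take the girth, and hence $n$, so large that $\frac12m^{1-p}\Sigma(p)-\epsilon_n(p)>1$ and $2\epsilon_n(s)<\frac12$.
3. Take $m'\ge m$ so large that $2(m')^{1-s}\Sigma(s)<\frac12$.

By (B.13), $W$ has $\Lambda(p)>1$ and $W'$ has $\Lambda(s)<1$. This proves (ii). The numbers $r$, $s$ and $p$ do not depend on $\varepsilon$, so Theorem 3 gives (iii). $\square$
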